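# Reefs in the shallows: which classes are within the computational reach of gradient descent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Belkin showed that gradient descent with a smooth kernel fits only very smooth functions in polynomially many steps. They argued that this makes classification expensive, since labels jump. A classifier, however, needs only the right sign. We ask which *sets* are within the polynomial reach of gradient descent with the Gaussian kernel and the logistic loss.

Smoothness of the boundary is not the criterion. In any dimension, a semialgebraic class is learned to loss $\epsilon$ in $\mathrm{poly}(1/\epsilon)$ steps if and only if a single polynomial inequality describes it on the data. In particular, the interior of one oval of an irreducible curve is out of reach whenever a second oval of that curve runs through the data, although no label changes there. For a plane curve of degree $D$, the number of steps is

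$$(1/\epsilon)^{(1+o(1))\sqrt{\frac{E}{\pi D}\log\log(1/\epsilon)}},$$

where $E$ is the capacitance between the two ovals on the Riemann surface of the curve. The same law governs the worst-case time to reach a fixed classification error, with the margin in place of $\epsilon$.

## 1 Introduction

Kernel machines can approximate any continuous function, but a practitioner gets only what the optimizer finds within a budget. Ma and Belkin [MB17] formalized this as the *computational reach* of gradient descent. For the square loss and a smooth kernel, they showed that a target reachable in polynomial time must have super-polynomially decaying coefficients. Their model of a classification problem, the Heaviside function, needs exponentially many steps. They predicted a nearly exponential cost as the margin between classes shrinks.

The square loss forces the predictor to reproduce the jump. The logistic loss does not, and under it a threshold is learned in polynomial time. The difficulty therefore moves from the label function to the shape of the class. Which shapes are reachable?

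The natural guess is that a smooth boundary suffices, and certainly a smooth algebraic one. We show that this is false. The obstruction is a piece of the boundary's algebraic continuation that lies inside one of the classes. It is invisible in the labels and may be far from the boundary.

Our argument has two parts. First, we continue the predictor along the complex curve that joins the visible and hidden pieces. Its zeros in the normal direction must pair up differently at the two pieces, and a Harnack inequality turns this conflict into a lower bound on its norm. Second, we construct predictors that attain the bound, including its constant.

## 2 Gradient descent for kernel classification

**Kernel classification.** Let $\Omega\subset\mathbb R^d$ be a closed ball. Let $\mu$ be a probability measure on $\Omega$ whose density is bounded above and away from zero. The class $S\subset\mathbb R^d$ is semialgebraic, that is, a finite Boolean combination of polynomial inequalities. The label $y$ equals $1$ on $S$ and $-1$ elsewhere. Constants may depend on $\Omega,\mu,S$.

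We use the kernel $e^{-|x-z|^2/2}$; other bandwidths follow by rescaling. Its reproducing kernel Hilbert space $\mathcal H$ is dense in $C(\Omega)$. By [SHS06], it consists of the functions

$$f=e^{-|x|^2/2}F,\qquad F=\sum_\alpha c_\alpha x^\alpha,\qquad \|f\|^2=\sum_\alpha\alpha!\,c_\alpha^2<\infty .$$

Write $|F|_1=\sum|c_\alpha|$. Then

$$|F(z)|\le\|f\|e^{|z|^2/2}\quad(z\in\mathbb C^d),\qquad \|f\|\le\sqrt{N!}\,|F|_1\quad\text{if }\deg F\le N.\tag{1}$$

**Gradient descent.** As in [MB17], we work with infinite data, so that all limitations are computational. Put

$$\mathcal L(f)=\int\log(1+e^{-yf})\,d\mu,\qquad f_0=0,\qquad f_{t+1}=f_t-\nabla\mathcal L(f_t).$$

Let $T(\epsilon)$ be the first $t$ with $\mathcal L(f_t)\le\epsilon$. Since $|\tanh(f/2)-y|^2\le4\log(1+e^{-yf})$, small loss also gives an $L^2$ approximation of the label.

The functional $\mathcal L$ is convex and $\frac14$-smooth. Hence each step decreases it by at least $\frac12\|f_{t+1}-f_t\|^2$, and for every $\tilde f\in\mathcal H$,

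$$2\big(\mathcal L(f_{t+1})-\mathcal L(\tilde f)\big)\le\|f_t-\tilde f\|^2-\|f_{t+1}-\tilde f\|^2 .$$

Summing these standard inequalities gives

$$\|f_t\|^2\le2t,\qquad \mathcal L(f_t)\le\mathcal L(\tilde f)+\frac{\|\tilde f\|^2}{2t}.\tag{2}$$

With $R(\epsilon)=\min\{\|f\|:\mathcal L(f)\le\epsilon\}$, it follows that

$$\tfrac12R(\epsilon)^2\le T(\epsilon)\le R(\epsilon/2)^2/\epsilon+1.\tag{3}$$

### 2.1 Algebraic boundaries and the computational reach

Throughout, $L=\log(1/\epsilon)$ and $\epsilon\to0$.

**Theorem 1.** *If $y=\operatorname{sign}p$ almost everywhere on $\Omega$ for some polynomial $p$, then $\log T(\epsilon)=O(L)$. Otherwise there is $c>0$ such that $\log T(\epsilon)\ge cL\sqrt{\log L}$ for all small $\epsilon$.*

The lower bound is attained by smooth boundaries. Let $p$ be an irreducible real polynomial of degree $D$. Assume that $\Gamma=\Omega\cap\{p=0\}$ lies in the interior of $\Omega$ and that $\nabla p\ne0$ on $\Gamma$. Split the components of $\Gamma$ into two nonempty groups, a *visible* part $\Gamma_1$ and a *hidden* part $\Gamma_2$.

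When $d=2$, let $X$ be the compact Riemann surface of the complex curve $p=0$. It contains $\Gamma$. Let $h$ be continuous on $X$, harmonic off $\Gamma$, equal to $1$ on $\Gamma_1$ and equal to $0$ on $\Gamma_2$. The *capacitance* is the Dirichlet integral $E=\int_X|\nabla h|^2$.

**Theorem 2.** *Suppose that $y$ is locally constant on $\Omega\setminus\Gamma_1$ and changes sign across $\Gamma_1$. Then $\log T(\epsilon)=\Theta(L\sqrt{\log L})$ in every dimension $d\ge2$. For $d=2$,*

$$\log T(\epsilon)=(1+o(1))\sqrt{\frac{E}{\pi D}}\;L\sqrt{\log L}.$$

The leading constant does not depend on the bandwidth or on the density of the data.

**Gradient descent on two ovals.** Put $\zeta=x_1+ix_2$ and $\xi=x_1-ix_2$. The Cassini curve $(1-\zeta^2)(1-\xi^2)=\frac12$ has degree $4$ and two congruent ovals. It is parametrized by

$$\zeta=\operatorname{sn}(w)/\sqrt2,\qquad \xi=\operatorname{sn}(K-w)/\sqrt2,\qquad w\in X=\mathbb C/(4K\mathbb Z+2iK\mathbb Z),$$

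where $\operatorname{sn}$ has modulus $1/\sqrt2$ and quarter period $K$. The ovals are $\operatorname{Re}w=K/2$ and $\operatorname{Re}w=5K/2$. They cut $X$ into two cylinders of height and circumference $2K$, so $E=2$.

Let $\Omega$ contain both ovals in its interior. The inside of one oval takes

$$(1/\epsilon)^{(1+o(1))\sqrt{\log\log(1/\epsilon)/(2\pi)}}$$

steps to learn. The union of the two insides takes polynomially many. A single oval also takes polynomially many if $\Omega$ is replaced by a ball that misses the other oval.

**Remark 2.1 (EigenPro and other methods).** A fixed bounded positive invertible preconditioner, such as EigenPro [MB17], gives gradient descent in an equivalent norm. With a sufficiently small constant step, (3) changes only by constant factors, so both theorems hold unchanged. Moreover, our lower bounds are bounds on $R(\epsilon)$. They exclude polynomial time for any method whose output norm grows polynomially with the number of steps.

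## 3 Hidden ovals: limiting the reach of gradient descent

### 3.1 A lower bound in the plane

Let $p\in\mathbb R[x_1,x_2]$ have degree $D$ and be irreducible over $\mathbb C$, with Riemann surface $X$. After a rotation, both $x_1^D$ and $x_2^D$ occur in $p$. Then the coordinate $z_1$ has degree $D$ on $X$, and $|z|\le C(1+|z_1|)$ on the curve. The set $X_r=\{z\in X:|z_1|<r\}$ is connected for large $r$.

Let $I_1,I_2$ be disjoint compact sets of real points of the curve on which $\nabla p\neq0$. Each is an arc or a finite union of ovals. Put $I=I_1\cup I_2$. Fix probability measures $\nu_i$ on $I_i$ with bounded densities with respect to arc length. Let $\varphi$ solve $\Delta\varphi=2\pi(\nu_2-\nu_1)$ on $X$. It is continuous, and we set

$$b=\max_I\varphi-\min_I\varphi>0 .$$

The following Harnack inequality is proved in Appendix A.

**Lemma 1.** *Let $\nu,\nu'$ be probability measures on $I$ with densities at most $C_0$. There are $\kappa,\kappa'=1+O_{C_0}(1/\log r)$ such that every superharmonic $V\ge0$ on $X_r$ satisfies*

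$$\int V\,d\nu\le\kappa\int V\,d\nu',\qquad\int V\,d\nu'\le\kappa'\int V\,d\nu .$$

*For the fixed pair $(\nu_1,\nu_2)$ one can take $\kappa\kappa'=1+(Db+o(1))/\log r$ as $r\to\infty$.*

Now let $U\subset\mathbb R^2$ be a bounded neighborhood of $I$. Suppose that $y$ is locally constant on $U\setminus\{p=0\}$, changes sign across the curve near $I_1$, and does not change sign near $I_2$.

**Proposition 1.** *Let $F$ be entire on $\mathbb C^2$ and real on $\mathbb R^2$, with $|F(z)|\le Re^{|z|^2/2}$. If $\{x\in U:yF<1\}$ has area at most $\epsilon$, then, uniformly in $F$,*

$$\log R\ge(1-o(1))\,L\sqrt{\frac{\log L}{2Db}} .$$

*Proof.* **Normal segments.** Put $r=\sqrt L$ and

$$G(z,w)=F\big(z+L^{-D}w\nabla p(z)\big),\qquad z\in X_r,\quad|w|<2 .$$

This function is holomorphic, and $\log|G|\le M:=\log R+CL$.

For $z\in I$, let $W(z)$ be the set of $w\in[-1,1]$ for which $yF<1$ at the corresponding point. For large $L$ these normal segments are disjoint and lie in $U$. Their parametrization has Jacobian at least $cL^{-D}$, so $\int|W(z)|\,d\nu_i\le C\epsilon L^D$.

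Put $\delta=\epsilon L^{D+4}$, and call $z$ *good* if $|W(z)|<\delta/L$. By Markov's inequality, the remaining points have $\nu_i$-measure $O(L^{-3})$.

**Superharmonic functions that record the zeros.** Put $\ell_0=\log(1/\delta)=(1-o(1))L$. For $k=0,1,2,\dots$ define

$$m(z,\ell)=\frac1{2\pi}\int_0^{2\pi}\log|G(z,e^{-\ell+i\theta})|\,d\theta,\qquad V_k(z)=M-\inf_{0<\ell<\ell_0}\big(m(z,\ell)+k\ell\big).$$

Kiselman's minimum principle [Kis78] says that if $u(z,\tau)$ is plurisubharmonic on the product of a disc and a vertical strip, and is independent of $\operatorname{Im}\tau$, then $\inf_\tau u$ is subharmonic. Apply it to $m(z,\operatorname{Re}\tau)+k\operatorname{Re}\tau$. It follows that $V_k$ is superharmonic on $X_r$. Letting $\ell\to0$ shows that $V_k\ge0$.

For all but finitely many $z\in I$, the function $G(z,\cdot)$ is not identically zero. List its zeros $w_1,w_2,\dots$ in the open unit disc by increasing modulus, with multiplicity. Put $\rho_0=\delta$ and $\rho_j=\max(|w_j|,\delta)$, with $\rho_j=1$ once the zeros are exhausted. Let $\ell_j=\log(1/\rho_j)$. Jensen's formula gives

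$$m(z,\ell)=m(z,0)-\sum_{j\ge1}\min(\ell,\ell_j),\qquad0\le\ell\le\ell_0 .$$

Thus $m(z,\ell)+k\ell$ is minimized at $\ell=\ell_k$, with value $m(z,0)-\sum_{j>k}\ell_j$. Hence

$$V_{k-1}(z)-V_k(z)=\ell_k(z)\ge0,\qquad k\ge1.\tag{4}$$

**Parity.** If $\rho_k<s<\rho_{k+1}$, then $G(z,\cdot)$ has exactly $k$ zeros in $|w|\le s$. Nonreal zeros come in conjugate pairs, so $G(z,s)G(z,-s)$ has sign $(-1)^k$.

Suppose that $z\in I_1$ and $k$ is even, or that $z\in I_2$ and $k$ is odd. This sign then conflicts with the labels, so $s$ or $-s$ belongs to $W(z)$. Therefore $\rho_{k+1}-\rho_k\le|W(z)|$. At good points this gives $\ell_k-\ell_{k+1}\le1/L$. At the other points, $\ell_k-\ell_{k+1}\le L$.

Put $A_k=\int V_k\,d\nu_1$ and $B_k=\int V_k\,d\nu_2$. Integrating and using (4), we obtain, for large $L$,

$$\begin{aligned}A_0-A_1&\ge\ell_0-1,\\ A_{k-1}+A_{k+1}&\le2A_k+1&&(k\ge2\text{ even}),\\ B_{k-1}+B_{k+1}&\le2B_k+1&&(k\text{ odd}).\end{aligned}\tag{5}$$

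**The initial value.** At a good point $z$ there is a real $w$ with $|w|\le\delta/L$ and $|G(z,w)|\ge1$. Apply Poisson's inequality on the disc of radius $\delta$ to the nonnegative superharmonic function $M-\log|G(z,\cdot)|$. It gives $V_0(z)\le\frac{L+1}{L-1}M$.

Lemma 1 compares $\nu_1$ with its normalized restriction to the good points, and also with $\nu_2$. We get

$$A_0,B_0\le(1+o(1))M,\qquad|A_k-B_k|=O(M/\log L).\tag{6}$$

**A difference inequality.** Take $\kappa,\kappa'$ from Lemma 1 for the pair $(\nu_1,\nu_2)$. For even $k\ge2$, (5) gives

$$B_{k-2}+2B_k+B_{k+2}\le2\kappa'(A_{k-1}+A_{k+1})+2\le4\kappa\kappa'B_k+5 .$$

Define $\omega>0$ by $\cosh^2\omega=\kappa\kappa'$. Since $\log r=\frac12\log L$, we have $\omega^2\sim2Db/\log L$.

The sequence $Y_j=B_{2j}+5/(4\kappa\kappa'-4)$ is bounded in $j$, by (4). It satisfies $Y_{j-1}+Y_{j+1}\le2\cosh(2\omega)Y_j$, that is,

$$Y_{j+1}-e^{-2\omega}Y_j\le e^{2\omega}\big(Y_j-e^{-2\omega}Y_{j-1}\big).$$

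If $Y_1<e^{-2\omega}Y_0$, these differences tend to $-\infty$, which is impossible. Hence $Y_0-Y_1\le2\omega Y_0$. Using (5) with $k=1$,

$$2(B_0-B_1)-1\le B_0-B_2\le2\omega\big(B_0+O(\log L)\big).$$

By (5) and (6), $B_0-B_1\ge\ell_0-1-O(M/\log L)$. Since $1/\log L=o(\omega)$, we conclude that $M\ge(1-o(1))L/\omega$. Finally, $M-\log R=CL=o(L/\omega)$. ∎

### 3.2 From the plane to all semialgebraic classes

*Proof of Theorem 1.* Suppose first that $y=\operatorname{sign}p$ almost everywhere. A nonzero polynomial satisfies $\mu(|p|\le\delta)\le C\delta^a$ for some $a>0$. Hence

$$\mathcal L(Ae^{-|x|^2/2}p)\le C\delta^a+e^{-cA\delta}.$$

This is at most $\epsilon$ for suitable $A$ and $1/\delta$ polynomial in $1/\epsilon$. Now use (3).

**Finding a hidden piece.** Suppose that $y$ is not almost everywhere the sign of a polynomial. Let $p_1,\dots,p_s$ be the distinct irreducible factors of the polynomials defining $S$. Remove from the interior of $\Omega$ the points where two factors vanish, or where a factor vanishes together with its gradient. These points form a set of dimension at most $d-2$, so the remainder $\Omega'$ is connected.

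Call a zero of $p_j$ in $\Omega'$ *visible* if the labels on its two sides differ, and *hidden* otherwise. Suppose no factor has zeros of both kinds. Let $q$ be the product of the factors that have visible zeros. Then $y\operatorname{sign}q$ agrees almost everywhere with a locally constant function on $\Omega'$. Thus $y=\operatorname{sign}(\pm q)$ almost everywhere, a contradiction.

So some factor $p$ has a visible zero and a hidden zero. In particular $d\ge2$. This factor is irreducible over $\mathbb C$: otherwise it would be a multiple of $q\bar q$ for a complex polynomial $q$, and all its real zeros would be singular.

Choose a real plane through the two zeros that is transversal to $\{p=0\}$ at both. By Bertini's theorem, the restriction of $p$ to a generic plane is irreducible over $\mathbb C$. After a small real perturbation, our plane has this property and still meets a visible and a hidden piece transversally. Take short arcs $I_1,I_2$ in these intersections, with normalized arc length as $\nu_1,\nu_2$.

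**Restricting the predictor.** Let $\mathcal L(f)\le\epsilon$. Let $\bar f(x)$ be the average of $f$ over the ball of radius $\gamma=C_1\epsilon^{1/d}$ about $x$. Translation invariance of the kernel gives $\|\bar f\|\le\|f\|$. If that ball lies in $\Omega$ and has constant label, Jensen's inequality gives

$$\log(1+e^{-y\bar f(x)})\le C\epsilon/\gamma^d .$$

For large $C_1$ this implies $y\bar f(x)\ge1$.

Thus, in a fixed planar neighborhood of $I_1\cup I_2$, we have $y\bar f\ge1$ outside a set of area $O(\gamma)$. Apply Proposition 1 to the restriction of $e^{|x|^2/2}\bar f$, with $O(\gamma)$ in place of $\epsilon$ and with $R=C\|f\|$ by (1). We obtain $\log\|f\|\ge cL\sqrt{\log L}$, and (3) completes the proof. ∎

*Proof of the lower bounds in Theorem 2.* The points of $\Gamma_1$ are visible and those of $\Gamma_2$ are hidden, so the preceding argument applies in every dimension.

For $d=2$, take $I_i=\Gamma_i$. The function $h$ is smooth up to $\Gamma$ from each side. Hence $\Delta h$ is a measure with bounded density on $\Gamma$. By the maximum principle it is nonpositive on $\Gamma_1$ and nonnegative on $\Gamma_2$. Its total mass is zero and $E=-\int h\,\Delta h$, so

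$$\Delta h=E(\nu_2-\nu_1)\tag{7}$$

for probability measures $\nu_i$ on $\Gamma_i$. For these measures we may take $\varphi=2\pi h/E$, so $b=2\pi/E$.

If $\mathcal L(f)\le\epsilon$, then $\{x\in\Omega:yF<1\}$ has area $O(\epsilon)$. Proposition 1 gives

$$\log R(\epsilon)\ge(1-o(1))L\sqrt{\frac{E\log L}{4\pi D}},$$

and (3) doubles this bound. ∎

## 4 Alternating expansions: attaining the bound

We remain in the setting of Theorem 2. Odd powers of $p$ change sign across $\Gamma$ and even powers do not. We build a sum in which the odd powers dominate near $\Gamma_1$ and the even powers dominate near $\Gamma_2$, at all scales down to $\epsilon$.

**Proposition 2.** *Let $P,Q$ be polynomials of degree at most $n$, positive on $\Omega$. Suppose that $P/Q>e^\beta$ on $\Gamma_1$ and $P/Q<e^{-\beta}$ on $\Gamma_2$, where $\beta>0$. Then for small $\epsilon$ there is $f\in\mathcal H$ with $\mathcal L(f)\le\epsilon$ and*

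$$\log\|f\|\le(1+o(1))\,L\sqrt{\frac{n\log L}{4\beta}} .$$

*Moreover, $yf\ge1$ at all points of $\Omega$ at distance at least $\epsilon$ from $\Gamma_1$.*

*Proof.* **The construction.** Choose neighborhoods $N_i\subset\Omega$ of $\Gamma_i$, with disjoint closures, on which the inequalities for $P/Q$ hold. The function $y\operatorname{sign}p$ extends continuously across $\Gamma_1$, and $y$ is continuous across $\Gamma_2$. By Weierstrass's theorem there are polynomials $s_1,s_2$ with

$$ys_1p\ge|p|\ \text{ and }\ |s_1|\ge1\quad\text{on }\Omega\setminus N_2,\qquad ys_2\ge1\quad\text{on }\Omega\setminus N_1 .$$

Fix $\eta\in(0,1)$ and set

$$\omega^2=\frac{4(1-\eta)\beta}{n\log L},\qquad\Lambda=\frac{(1+\eta)L}{\omega},\qquad\lambda=\frac L{\sqrt{\log L}},\qquad J=\Big\lceil\frac{\log\log L}{\omega}\Big\rceil .$$

For $0\le k\le J$ put $u_k=\Lambda e^{-\omega k}$ and $m_k=\lfloor2u_k/(n\log L)\rfloor$. Then

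$$m_0=o(L),\qquad m_{J-1},m_J=\Theta\big(L/(\log L)^{3/2}\big),\qquad u_{J-1}-u_J=O(L/\log L).$$

Define $F=\sum_{k=0}^JF_k$, where

$$F_k=e^{\Lambda-u_k-\lambda k}\,p^k\cdot\begin{cases}s_1P^{m_k},&k\text{ odd},\\ s_2Q^{m_k},&k\text{ even}.\end{cases}$$

**The sign.** A term can have the wrong sign only if $k$ is even and $x\in N_1$, or if $k$ is odd and $x\in N_2$. In either case its neighbors have the right sign. For such a term with $0<k<J$ and $p(x)\ne0$,

$$\begin{aligned}\log\frac{|F_k|}{\sqrt{|F_{k-1}F_{k+1}|}}&\le u_k(\cosh\omega-1)-\beta m_k+C|m_{k-1}-2m_k+m_{k+1}|+C\\&\le-(\eta-o(1))\beta m_k+C'.\end{aligned}$$

The right side tends to $-\infty$ uniformly in $k$. Hence $|F_k|\le\frac14(|F_{k-1}|+|F_{k+1}|)$ for large $L$. If $F_J$ has the wrong sign, then

$$|F_J/F_{J-1}|\le\exp\big(u_{J-1}-u_J-\lambda+O(m_{J-1})\big)\le\tfrac14 .$$

Thus the terms of the wrong sign, other than $F_0$, cancel at most half of each term of the right sign. This is also true when $p(x)=0$, since then $F=F_0$. Because $u_0-u_1-\lambda=(1+\eta-o(1))L$, we obtain

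$$\begin{aligned}yF&\ge\tfrac12|F_0|\ge e^{-o(L)}&&\text{on }\Omega\setminus N_1,\\ yF&\ge\tfrac12|F_1|-|F_0|\ge|p|\,e^{(1+\eta-o(1))L}-e^{o(L)}&&\text{on }N_1 .\end{aligned}$$

**The loss.** Put $f=e^{\eta L/4}e^{-|x|^2/2}F$ and $Z=\{x\in N_1:|p|\le\epsilon^{1+\eta/2}\}$. For large $L$ we have $yf\ge e^{\eta L/8}$ on $\Omega\setminus Z$ and $yf\ge-e^{\eta L/3}$ on $Z$.

Since $\nabla p\neq0$ on $\Gamma_1$, the set $Z$ lies within $O(\epsilon^{1+\eta/2})$ of $\Gamma_1$. This proves the last assertion of the proposition. It also gives

$$\mathcal L(f)\le\exp(-e^{\eta L/8})+O(\epsilon^{1+\eta/6})\le\epsilon .$$

**The norm.** The degree of $F_k$ is at most $nm_k+Dk+O(1)\le L$. Since $|\cdot|_1$ is submultiplicative, (1) gives

$$\log\|e^{-|x|^2/2}F_k\|\le\Lambda-u_k+\tfrac12nm_k\log L+O(m_0+J\log L)\le\Lambda+o(L).$$

Hence $\log\|f\|\le(1+o(1))\Lambda$. Since $\eta$ was arbitrary, the proposition follows. ∎

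It remains to optimize $\beta/n$. The next lemma is proved in Appendix B.

**Lemma 2.** *For $d=2$ there are polynomials as in Proposition 2 with $\beta/n$ arbitrarily close to $\pi D/E$.*

*Proof of the upper bounds in Theorem 2.* In any dimension, Weierstrass's theorem supplies $P,Q$ for some $n$ and $\beta>0$. Thus $\log R(\epsilon)=O(L\sqrt{\log L})$. For $d=2$, Lemma 2 gives

$$\log R(\epsilon)\le(1+o(1))L\sqrt{\frac{E\log L}{4\pi D}} .$$

Now apply (3). ∎

## 5 Margins and classification error

We return to the dependence on the margin, and now count actual mistakes. Put

$$\Omega_\gamma=\{x\in\Omega:\operatorname{dist}(x,\partial S)\ge\gamma\}.$$

Let $T_*(\gamma)$ be the least $t\ge1$ with the following property: for every probability measure $\nu$ on $\Omega_\gamma$, gradient descent run on $\nu$ has $\nu(yf_{t'}\le0)\le\frac14$ for all $t'\ge t$.

**Theorem 3.** *Theorems 1 and 2 hold for $T_*(\gamma)$, with $L=\log(1/\gamma)$. In the lower bounds, a single distribution for each $\gamma$ keeps the error above $\frac14$ at every step from a constant $t_0$ up to the stated bound.*

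*Proof.* Let $R_*=\min\{\|f\|:yf\ge1\text{ on }\Omega_\gamma\}$. Proposition 1 with $\epsilon=O(\gamma)$, applied on the same planes as before, gives the same lower bounds for $R_*$ as for $R$. Proposition 2 gives the upper bounds in the setting of Theorem 2.

If $y=\operatorname{sign}p$ almost everywhere, average $p((1-a)x+au)$ over $u\in\Omega$, where $a=\gamma/(2\operatorname{diam}\Omega)$. The result is a polynomial in $x$ with bounded degree and coefficients. On $\Omega_\gamma$, its product with $y$ is the average of $|p|$ over a ball of radius $\gamma/4$, which is at least $c\gamma^{\deg p}$. So $R_*$ is polynomially bounded in this case.

It remains to compare $T_*$ with $R_*^2$. Use (2) with $\tilde f$ equal to three times the minimizer. For $t\ge40R_*^2$ the loss is at most $e^{-3}+9/80<\frac14\log2$, so the error is at most $\frac14$.

Conversely, suppose $R_*\to\infty$. By the minimax theorem there is a probability measure $\nu_0$ on $\Omega_\gamma$ such that

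$$\Big|\int yf\,d\nu_0\Big|\le\|f\|/R_*\qquad\text{for all }f\in\mathcal H .$$

Fix a small $\delta>0$ and $\tilde f\in\mathcal H$ with $|\tilde f-\log2|\le\delta$ on $\Omega$. For small $\gamma$ it follows that $|\int y\,d\nu_0|\le2\delta$. Let $\nu$ be the normalization of $(1+y/3)\nu_0$. Its negative class has mass $\frac13+O(\delta)$.

The strictly convex function $u\mapsto(1+y/3)\log(1+e^{-yu})$ has derivative $-4y/9$ at $u=\log2$. For $u\le0$ it exceeds its tangent line by at least an absolute constant $c_0>0$. Integrate this inequality at $u=f_t$ against $\nu_0$, and bound the loss of $f_t$ by (2). This gives

$$c_0\,\nu_0(f_t\le0)\le C\Big(\delta+\frac{\|\tilde f\|^2}{t}+\frac{\sqrt t}{R_*}\Big).$$

For $\|\tilde f\|^2/\delta\le t\le\delta^2R_*^2$ the right side is $O(\delta)$. The error is then at least $\frac13-O(\delta)>\frac14$. ∎

**Remark 5.1 (The Cauchy kernel).** The classes of Theorem 2 separate the two smooth kernels used in the experiments of [MB17]. With $m=\lceil C\log(1/\gamma)\rceil$, the polynomial $F=s_1pP^m+s_2Q^m=\sum c_\alpha x^\alpha$ satisfies $yF\ge e^{-O(m)}$ on $\Omega_\gamma$. The Cauchy kernel is the mixture $\int_0^\infty e^{-u}e^{-u|x-z|^2}du$. In its space, the function $F\int_m^{m+1}e^{-u|x|^2}du$ has squared norm at most

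$$\int_m^{m+1}e^u\sum_\alpha\frac{\alpha!\,c_\alpha^2}{(2u)^{|\alpha|}}\,du=e^{O(m)} .$$

Thus $T_*(\gamma)$ is polynomial for the Cauchy kernel and super-polynomial for the Gaussian kernel.

## 6 Hidden ovals and related work

**The reach of smooth kernels.** The question comes from [MB17], where the analysis is spectral and tied to the square loss. Belkin [Bel18] observed that the growth of the norm limits gradient descent for other losses too, and bounded the fat-shattering dimension of balls in $\mathcal H$. Our reduction (3) follows that idea. Capacity bounds show that many labelings are hard, but do not decide whether a given class is. Karvonen and Oates [KO26] discuss another nonlocal effect of analytic kernels, on posterior variances.

**Geometry in kernel classification.** Steinwart and Scovel [SS07] obtain rates from geometric margin conditions by shrinking the bandwidth, which we keep fixed. Paccolat, Spigler and Wyart [PSW20] study sample complexity for simple boundaries.

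**Polynomial threshold functions.** The closest earlier results concern intersections of halfspaces. Minsky and Papert [MP69] showed that these have unbounded threshold degree. Beigel, Reingold and Spielman [BRS95] obtained upper bounds from Newman's rational approximation [New64], and Sherstov [She09] proved matching lower bounds. Klivans and Servedio [KS08] used such representations to learn with a margin.

In those problems the obstruction is a corner. In Theorem 2 every small part of the data is separated by a fixed polynomial, and the obstruction is global. We know of no earlier super-polynomial lower bound for a fixed smooth algebraic boundary, and no earlier characterization such as Theorem 1. The alternation of even and odd terms across scales in Section 4 is inspired by Newman's construction. The dual distribution in Section 5 is a standard device (cf. [GHR92]).

**Real algebraic geometry and potential theory.** Odd and even pieces of one hypersurface are a classical obstruction to exact separation by a polynomial [AAB99]. The step that finds a hidden piece is an elementary case of that theory. Our contribution is the cost of overcoming the obstruction approximately. Lemma 2 adapts Gonchar's condenser construction for Zolotarev's problem [Gon69] to an algebraic curve.

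## 7 Conclusion and perspective

For least squares, the polynomial reach of a smooth kernel is limited by smoothness. For semialgebraic classification with the Gaussian kernel, it is determined by an algebraic condition. Adding a component to a class can bring it within reach, and adding correctly labeled data far from the boundary can put it out of reach.

These are asymptotic statements. The factor $\sqrt{\log\log(1/\epsilon)}$ grows very slowly, and we make no claim about its size at practical accuracies. When the boundary or its algebraic continuation has singular points in $\Omega$, the lower bound of Theorem 1 still applies to every class outside polynomial reach, but we have not proved a matching upper bound. The constant in Theorem 2 for $d\ge3$ also remains open.

## Appendix A. A Harnack inequality on the curve

Let $g(z,\zeta)$ be a Green function of the compact surface $X$. Thus $\Delta_zg=2\pi(\delta_\zeta-\sigma)$ for a fixed smooth probability measure $\sigma$, and $g-\log\operatorname{dist}$ is continuous for a smooth conformal metric. Put $\Phi_\nu=\int g(\cdot,\zeta)\,d\nu(\zeta)$. If $\nu$ has density at most $C_0$ on $I$, then $\Phi_\nu$ is continuous and is bounded in terms of $C_0$.

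*Proof of Lemma 1.* Let $U_\nu$ be the Green potential of $\nu$ in $X_r$. Thus $\Delta U_\nu=-2\pi\nu$, with zero boundary values. For two probability measures,

$$U_\nu-U_{\nu'}=\Phi_{\nu'}-\Phi_\nu-h_r,\tag{8}$$

where $h_r$ is harmonic in $X_r$ with boundary values $\Phi_{\nu'}-\Phi_\nu$. In particular, $h_r$ is bounded independently of $r$.

The function $(\log r-\log^+|z_1|)/D$ is the Green potential of a fixed probability measure on $\{|z_1|=1\}$, whose $\Phi$ is continuous. Comparing with it through (8) gives

$$U_\nu=\frac{\log r}{D}+O_{C_0}(1)\quad\text{on }I.\tag{9}$$

Put $\kappa=\max_I U_\nu/U_{\nu'}$ and $\kappa'=\max_IU_{\nu'}/U_\nu$. By (9), both are $1+O_{C_0}(1/\log r)$. The maximum principle on $X_r\setminus I$ extends the inequalities $U_\nu\le\kappa U_{\nu'}$ and $U_{\nu'}\le\kappa'U_\nu$ to all of $X_r$.

If $V=U_\tau$ is the Green potential of a positive measure $\tau$, the required inequalities follow from $\int U_\tau\,d\nu=\int U_\nu\,d\tau$. Every nonnegative superharmonic function is an increasing limit of Green potentials, so they hold in general.

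Now fix the pair $(\nu_1,\nu_2)$. The functions $h_r$ form a normal family. Every limit as $r\to\infty$ is bounded and harmonic on $X$ minus finitely many points, and is therefore constant. So the oscillation of $h_r$ on $I$ tends to zero. The oscillation of $\Phi_{\nu_2}-\Phi_{\nu_1}$ on $I$ is $b$. By (8) and (9),

$$\log(\kappa\kappa')=\operatorname{osc}_I\log\frac{U_{\nu_1}}{U_{\nu_2}}=\frac{Db+o(1)}{\log r}.\qquad∎$$

## Appendix B. Polynomials that separate the ovals

*Proof of Lemma 2.* Use the coordinates of Section 3.1 and the measures (7). The function $\varphi=\Phi_{\nu_2}-\Phi_{\nu_1}$ takes constant values $\varphi_i$ on $\Gamma_i$, with $\varphi_1-\varphi_2=2\pi/E$.

**Placing zeros.** Let $\infty$ denote the polar divisor of $z_1$. It has degree $D$ and is also the polar divisor of $z_2$. Fix a closed disc $O\subset X$ that avoids $\Gamma$ and these poles.

By Abel's theorem, a divisor of degree zero is the divisor of a meromorphic function exactly when its image in the Jacobian vanishes. Sums of $\operatorname{genus}(X)$ points of $O$ fill a subset of the Jacobian with nonempty interior [For81, §§20–21]. Since the Jacobian is a compact connected group, sums of $q$ points of $O$ fill all of it, for some fixed $q$.

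For large $j$ put $N=jD-q$. Choose $N$ points $a_i\in\Gamma_2$ and $N$ points $b_i\in\Gamma_1$ whose empirical measures converge weakly to $\nu_2$ and $\nu_1$, respectively. There is a meromorphic function $u$ with polar divisor $j\infty$ whose zeros are the $a_i$ and $q$ points of $O$. Define $v$ in the same way from the $b_i$. After multiplying $u$ by a constant,

$$\log|u/v|=\sum_ig(\cdot,a_i)-\sum_ig(\cdot,b_i)+O(1)\quad\text{on }\Gamma .$$

On $\Gamma_1$, the first sum divided by $N$ converges uniformly to $\Phi_{\nu_2}$. The second sum divided by $N$ is at most $\Phi_{\nu_1}+o(1)$, uniformly. To see this, replace $g$ by $\max(g,-s)$, let $N\to\infty$, and then use Dini's theorem as $s\to\infty$. Together with the symmetric argument on $\Gamma_2$, this gives

$$\log|u/v|\ge N(\varphi_1-o(1))\ \text{ on }\Gamma_1,\qquad\log|u/v|\le N(\varphi_2+o(1))\ \text{ on }\Gamma_2.\tag{10}$$

**Passing to polynomials.** For generic $z_1$, let $\zeta_1,\dots,\zeta_D$ be the roots of $p(z_1,\cdot)$. Consider

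$$P_2(z)=\sum_{i=1}^Du(z_1,\zeta_i)\,\frac{p(z_1,z_2)}{z_2-\zeta_i}.$$

This is single-valued and holomorphic except over finitely many values of $z_1$, and it is $O((1+|z|)^{j+D-1})$. It therefore extends to a polynomial of degree at most $j+D-1$. On the curve it equals $u\,\partial_2p$.

Exchanging the coordinates gives a polynomial $P_1$ equal to $u\,\partial_1p$ on the curve. Define $Q_1,Q_2$ from $v$ in the same way. On $\mathbb R^2$,

$$P=|P_1|^2+|P_2|^2,\qquad Q=|Q_1|^2+|Q_2|^2$$

are real polynomials of degree at most $n=2(j+D-1)$. Since $\nabla p\ne0$ on $\Gamma$, we have $P/Q=|u/v|^2$ there, with $P>0$ on $\Gamma_1$ and $Q>0$ on $\Gamma_2$.

Multiply $P$ by $e^{-N(\varphi_1+\varphi_2)}$, and then add a sufficiently small positive constant to both polynomials. By (10), they satisfy the hypotheses of Proposition 2 with $\beta=N(2\pi/E-o(1))$. Since $N/n\to D/2$, we have $\beta/n\to\pi D/E$. ∎
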